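# Huber's Minimax Variance in Every Dimension under Small Arbitrary Contamination of the Normal Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of the location of a $k$-variate normal law with identity covariance when a fraction $\epsilon$ of the data comes from an arbitrary, possibly asymmetric, distribution. As in the $\sqrt n$-version of qualitative robustness, an estimator may be centered freely and is judged by its fluctuations. We prove that there is an absolute constant $\epsilon_0>0$ with the following property. For $0<\epsilon<\epsilon_0$ and every fixed $k$, the minimax asymptotic variance in the worst direction, over all translation equivariant estimators, is exactly the value found by Huber for symmetric contamination on the line. This value is approached by equivariant, uniformly asymptotically normal plug-in estimators whose asymptotic bias is $O(\epsilon\sqrt{\log(1/\epsilon)})$, independently of $k$. For the $L_1$-median the corresponding variance is at least $1+\epsilon k$. The constant $\epsilon_0$ is not computed.

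## 1. Introduction

Gordienko, Novikov and Ruiz de Chávez [1] proposed a version of Hampel's qualitative robustness [2] in which the laws of an estimator under two distributions are compared at the scale $n^{-1/2}$, after a free shift. They proved that, at sufficiently regular laws, the multivariate sample mean is robust in this sense for a combination of the Kantorovich and Zolotarev metrics. They also showed that the sample median need not be. Their inequality does not cover gross errors. This leaves a natural question: which multivariate estimators have stable fluctuations under gross errors, and how small can these fluctuations be?

On the line, and for symmetric contamination, the smallest variance is given by Huber's theorem [3]. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and define $c=c(\epsilon)$, $J$ and $V_\epsilon$ by

$$\frac{2\varphi(c)}{c}-2\Phi(-c)=\frac{\epsilon}{1-\epsilon},\qquad J=(1-\epsilon)(2\Phi(c)-1),\qquad V_\epsilon=\frac1J. \tag{1}$$

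Then $V_\epsilon$ is the minimax asymptotic variance over the laws $(1-\epsilon)\Phi+\epsilon H$ with symmetric $H$.

The aim of this paper is to show that, for $\epsilon$ below an absolute constant, both restrictions can be removed without changing the value. For every $k$ and $\Delta>0$ we construct an equivariant estimator in $\mathbb R^k$ whose asymptotic covariance matrix satisfies

$$\Sigma(F)\preceq (V_\epsilon+\Delta)\,I\qquad\text{for all }F=(1-\epsilon)N(\theta,I)+\epsilon H, \tag{2}$$

where $H$ is arbitrary. No translation equivariant estimator achieves a constant below $V_\epsilon$.

The difficulty is that one vector must serve all directions at once. Estimates computed from separate projections are not linear in the direction. The $L_1$-median and the coordinatewise Huber estimator have worst-direction variances that grow linearly with $k$ (Example 5).

Asymmetric contamination on the line is discussed in [4, Section 4.9] and [5]. Optimal M-estimators for criteria combining bias and variance are found in [6], and uniform asymptotics over the full neighborhood are obtained in [7]. In $\mathbb R^k$, Collins [8] treats minimax variance among M-estimators, assuming spherical symmetry in a central region. Dimension-free bounds on the *bias* are known [9, 10], but those results determine the stochastic error only up to constant or logarithmic factors. A different effect of dimension on the variance of Huber's estimator, in regression, is studied in [11]. We know of no earlier determination of the constant in (2) for arbitrary contamination in $\mathbb R^k$.

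Our estimating function has the minimum disparity form of Beran [12] and Lindsay [13]. The data and the model are smoothed with the same kernel, as in [14], and we take one step from a pilot estimator, as in [15]. The main new ingredient is a particular weight, depending only on a density ratio, that reproduces Huber's score at the least favorable distribution of every direction. For this weight the central matrix inequality follows from the scalar identity (A.7).

The result identifies a theoretical limit. Our proof gives only a very small $\epsilon_0$, and we make no claim for larger $\epsilon$. The covariance of the normal component is known. The sample size needed for the normal approximation depends on $k$, $\epsilon$ and $\Delta$, and computation is not addressed.

## 2. Basic Definitions

We write $u\cdot z$ and $|z|$ for the Euclidean product and norm, $\pi$ for the Prokhorov metric, and $Z$ for a standard normal vector in $\mathbb R^k$, with density $\phi$. The *gross error neighborhood* is

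$$\mathcal P_\epsilon=\{(1-\epsilon)N(0,I)+\epsilon H:\ H\text{ is any distribution on }\mathbb R^k\}.$$

The empirical distribution of an i.i.d. sample $X_1,\dots,X_n$ from $F$ is denoted by $F_n$. A functional $T$ is *equivariant* if it commutes with translations and orthogonal maps. For translation equivariant procedures it suffices to consider $\theta=0$.

Under asymmetric contamination $\theta$ is not identifiable. As in [1, 16], we therefore separate the fluctuations of an estimator from its centering. Let $\mathcal L_n(F)$ be the law of $\sqrt n\,(T(F_n)-T(F))$.

*Definition 1.* The functional $T$ is *$\sqrt n$-robust* at $F$ if

$$\sup_{n\ge1}\pi(\mathcal L_n(F),\mathcal L_n(\tilde F))\to0\qquad\text{as }\pi(F,\tilde F)\to0.$$

This is the notion of [1] with the Prokhorov metric, which allows gross errors, used in both places.

*Definition 2.* A *loss* is a bounded, continuous, even function $W\ge0$ that is nondecreasing on $[0,\infty)$. The *risk* of an estimator $T_n$ is

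$$\mathcal R_n(T_n)=\sup_{F\in\mathcal P_\epsilon}\ \inf_{\gamma\in\mathbb R^k}\ \sup_{|u|=1}E_FW\big(\sqrt n\,u\cdot(T_n-\gamma)\big).$$

Throughout, $C$ denotes positive absolute constants, which may change from line to line. In particular, they do not depend on $k$.

## 3. Minimax Variance and Main Results

### 3.1. The Minimax Theorem

**Theorem 3.** *There is an absolute constant $\epsilon_0>0$ such that the following holds for all $0<\epsilon<\epsilon_0$, $k\ge1$ and $\Delta>0$. There is an equivariant, weakly continuous functional $T$, defined for all distributions on $\mathbb R^k$, with these properties:*

(i) *as $n\to\infty$,*

$$\sup_{F\in\mathcal P_\epsilon}\pi\big(\mathcal L_n(F),N(0,\Sigma(F))\big)\to0,$$

*where $\Sigma(F)\preceq(V_\epsilon+\Delta)I$ for all $F\in\mathcal P_\epsilon$;*

(ii) *$|T(F)|\le C\epsilon\sqrt{\log(1/\epsilon)}$ for all $F\in\mathcal P_\epsilon$;*

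(iii) *$T$ is $\sqrt n$-robust at every $F\in\mathcal P_\epsilon$.*

If $F$ is centrally symmetric about $\theta$, equivariance gives $T(F)=\theta$. In that case the estimator is centered at the true parameter.

**Corollary 4.** *For $0<\epsilon<\epsilon_0$, every $k$ and every loss $W$,*

$$\lim_{n\to\infty}\ \inf_{T_n}\mathcal R_n(T_n)=E\,W\big(\sqrt{V_\epsilon}\,Z_1\big),$$

*where the infimum is over all translation equivariant estimators. One sequence of equivariant estimators attains the limit for all $W$.*

*Example 5.* Let $k\ge2$, $|u|=1$, and let $H$ put mass $1/2$ at each of the points $\pm\rho u$, $\rho>0$. The usual sandwich formula [17] shows that the $L_1$-median has asymptotic variance

$$\frac{(1-\epsilon)/k+\epsilon}{\big((1-\epsilon)E|Z|/k\big)^2}\ \ge\ 1+\epsilon k$$

in the direction $u$. If $u=k^{-1/2}(1,\dots,1)$ and $\rho>c\sqrt k$, the coordinatewise Huber estimator has variance at least $\epsilon kc^2$ in this direction. The variance of the sample mean is unbounded in $\rho$.

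### 3.2. The Functional

We first define a functional of densities. Put $g_\theta=(1-\epsilon)\phi(\cdot-\theta)$, and let $G$ be the measure with density $g_0$. Let $\nu$ be the probability density proportional to $\exp(-\sqrt{1+|x|^2})$. Let $\mathbb B$ be the Banach space of continuous functions with finite norm $\sup|f|/\nu$, and let $\mathbb B_+$ be its open subset where $\inf f/\nu>0$.

For $f\in\mathbb B_+$ and $\theta\in\mathbb R^k$, define the following functions of $z$:

$$r=\frac{f(\theta+z)}{g_0(z)},\qquad \ell=\log r,\qquad s=\sqrt{2\ell_+},\qquad a=\frac{c}{c+s}. \tag{3}$$

Here $\ell_\pm=\max(\pm\ell,0)$. Regarding $a$ as a function of $r$, put

$$R(r)=\int_0^r a(y)\,dy,\qquad U(f,\theta)=\int z\,R(r)\,dG. \tag{4}$$

This is the main estimating function. Its influence function at fixed $\theta$ is $za$.

To explain the choice of $a$, fix a unit vector $u$ and put

$$t=u\cdot z,\qquad s_*=(|t|-c)_+,\qquad \ell_*=s_*^2/2,\qquad r_*=e^{\ell_*}. \tag{5}$$

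By (1), $f_*=r_*g_0$ is a probability density. It is Huber's least favorable density along $u$, and is standard normal in the orthogonal directions. The function $t\,a(r_*)=\max(-c,\min(t,c))$ is Huber's score, although $a$ does not involve $u$. The Fisher information for shifts along $u$ is

$$\int t^2a(r_*)^2\,r_*\,dG=J. \tag{6}$$

Two more ingredients are needed. Fix a smooth even function $\omega$, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Put $\bar\omega=1-\omega$.

The first is a pilot estimate that almost ignores contamination confined to a set of small normal probability. For $\alpha,\tau\in(0,1)$ let

$$\Psi(y)=\int\bar\omega(2\ell/y)\,dG,\qquad \sigma=\tau+\int_\tau^1\bar\omega(\Psi(y)/\alpha)\,dy,$$

$$P(f,\theta)=\int z\,\ell\,\omega(\ell/\sigma)\,dG. \tag{7}$$

Put $d(f)=\inf_\theta\|f-g_\theta\|_{L^1}$ and $\mathcal D=\{f\in\mathbb B_+:d(f)<\delta_1\}$. For $f\in\mathcal D$, choose $\theta'$ with $\|f-g_{\theta'}\|_{L^1}<\delta_1$. The pilot $\theta(f)$ is the root of $P(f,\cdot)$ within distance $\delta_0$ of $\theta'$. The constants $\alpha,\delta_0,\delta_1$ are fixed in Lemma A.1.

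The second is a small correction, which absorbs a logarithmic divergence near $|t|=c$. Let

$$\Pi=\frac1\beta\int(zz^\top-I)\,\bar\omega(\ell)\,dG,\qquad \beta=\int(t^2-1)\,\bar\omega(\ell_*)\,dG. \tag{8}$$

The number $\beta$ depends only on $\epsilon$, and $\Pi=uu^\top$ when $r=r_*$. With $v=(|\Pi z|-c)_+$, put

$$p(\ell,v)=\Big(\frac{s^3}3-v\ell+\frac{v^3}6\Big)\omega(\ell)\omega(v),\qquad Q(f,\theta)=\int z\,p(\ell,v)\,dG. \tag{9}$$

Finally, let

$$S(f)=\theta+\frac{U(f,\theta)+\lambda Q(f,\theta)}{J},\qquad \theta=\theta(f),\quad\lambda=\epsilon^A. \tag{10}$$

**Theorem 6.** *There are positive absolute constants $\epsilon_0,\alpha,\delta_0,\delta_1,A$ such that, for all $k$ and $0<\tau\le\epsilon<\epsilon_0$, the functional $S$ is well defined, equivariant and continuously Fréchet differentiable on $\mathcal D$. If $f\in\mathbb B_+$, $f\ge g_{\theta_0}$ and $\int f\le1$, then $f\in\mathcal D$,*

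$$|S(f)-\theta_0|\le C\epsilon c, \tag{11}$$

*and, for every bounded continuous $h$,*

$$|S'(f)(hf)|^2\le(V_\epsilon+Cc^2\tau)\int h^2f. \tag{12}$$

Theorem 3 follows by applying $S$ to a smoothed version of $F$.

## Appendix

### A. The Proofs

We assume throughout that $\epsilon$ is below a sufficiently small absolute constant and that $0<\tau\le\epsilon$. By (1), as $\epsilon\to0$,

$$\varphi(c)\sim\epsilon c^3/2,\qquad c^2\sim2\log(1/\epsilon),\qquad J\to1.$$

The letter $K$ denotes quantities of the form $\epsilon^{-C}$, which never depend on $A$. Constants in $O(\cdot)$ are absolute. Until the end of the proof of Theorem 6, $o(1)$ refers to $\epsilon\to0$, uniformly in $k,f,u,\tau$.

For functions, $\|\cdot\|_q$ is the norm of $L^q(G)$, and $(h_1,h_2)_f=\int h_1h_2\,r\,dG$, with norm $\|\cdot\|_f$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. We fix a unit vector $u$, use the notation (5), and put

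$$\xi=ta.$$

A dot denotes the derivative when $f$ moves with velocity $hf$ and $\theta$ with velocity $w$. We regard $h$ as a function of $z=x-\theta$. Writing the integral in the variable $x$ gives

$$\Big(\int q(\ell,z)\,dG\Big)^{\!\cdot}=\int\big[q_\ell\,(h-w\cdot z)+q\,w\cdot z-w\cdot\nabla_zq\big]\,dG. \tag{A.1}$$

All the integrals in (4) and (7)–(9) are $C^1$ on $\mathbb B_+\times\mathbb R^k$, by dominated convergence. Indeed, in the variable $x$ their integrands and first derivatives are locally dominated by a polynomial times $\nu$. The functions $R(e^\ell)$ and $p$ are $C^1$. The function $v$ is locally Lipschitz, and is smooth off the null set $\{|\Pi z|=c\}$.

The derivative formulas below are continuous in $\|h\|_f$, so we may also use them for unbounded $h$, such as $h=\xi$. Call $f\in\mathbb B_+$ *admissible* if $f\ge g_{\theta_0}$ and $\int f\le1$.

**Lemma A.1.** *The constants $\alpha,\delta_0,\delta_1$ can be chosen so that $\theta(f)$ is well defined and $C^1$ on $\mathcal D$, with $|\dot\theta|\le C\|h\|_f$. For admissible $f$, put*

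$$b=\theta(f)-\theta_0,\qquad \mu=\int_{|u\cdot(x-\theta(f))|\le c/2}(f-g_{\theta_0})\,dx,$$

*and write $\dot\theta=u+\zeta$ when $h=\xi$. Then*

$$|b|+|\zeta|^2\le C(\mu+\tau)\le C\epsilon. \tag{A.2}$$

*Proof.* For an arbitrary $\theta$ let

$$y_0=\tau+\frac8\alpha\int_{|t|\le c/4}|r-1|\,dG,$$

and suppose that $y_0<1$. For small $\epsilon$ we have $G(|t|>c/4)\le\alpha/2$. Since $|\ell|>y_0/2$ implies $|r-1|\ge y_0/4$, Markov's inequality gives $G(|\ell|>y_0/2)\le\alpha$.

The function $\Psi$ is nonincreasing, and $G(|\ell|\ge y)\le\Psi(y)\le G(|\ell|>y/2)$. Hence $\Psi\le\alpha$ on $[y_0,1]$. Also, $\Psi(y)\ge2\alpha$ implies $\sigma\ge y$. Therefore

$$\sigma\le y_0,\qquad G(|\ell|>\sigma)\le2\alpha,\qquad |P|\le2y_0. \tag{A.3}$$

By (A.1), $\dot\sigma=\int\Gamma_0(h-w\cdot z)\,dG+O(y_0|w|/\alpha)$, where the last term does not depend on $h$ and

$$\Gamma_0=\int_\tau^{y_0}\frac1\alpha\bar\omega'\Big(\frac{\Psi(y)}\alpha\Big)\,\bar\omega'\Big(\frac{2\ell}y\Big)\frac{2\,dy}y .$$

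Only $y\in[|\ell|,2|\ell|]$ contributes, so $|\Gamma_0|\le C/\alpha$. Moreover, $y^{-1}\int|\bar\omega'(2\ell/y)|\,dG\le-\Psi'(y)$, so $\|\Gamma_0\|_1\le2$. It follows that $\|\Gamma_0\|_{4/3}\le C\alpha^{-1/4}$.

Let $\psi_0(y)=y\omega(y)$, and let $e=-\int z(\ell/\sigma)^2\omega'(\ell/\sigma)\,dG$ be the derivative of $P$ in $\sigma$. By (A.3) and Hölder's inequality, applied to each projection of $e$, we have $|e|\le C\alpha^{3/4}$. Another use of (A.1) gives

$$\dot P=\int\Gamma\,(h-w\cdot z)\,dG+Bw,\qquad \Gamma=z\psi_0'(\ell/\sigma)+e\Gamma_0,\qquad\|B\|\le Cy_0/\alpha.$$

Since $\psi_0'=1$ on $[-1,1]$, these estimates yield

$$\Big\|\int\Gamma z^\top dG-I\Big\|\le\epsilon+C\alpha^{1/2}.$$

Fix $\alpha$ so that the right-hand side is at most $1/4$. Then $\mathcal A=-\partial_\theta P=\int\Gamma z^\top dG-B$ satisfies $\|\mathcal A-I\|\le1/2$ whenever $y_0$ is below an absolute constant.

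We have $\|g_\theta-g_{\theta'}\|_{L^1}\le|\theta-\theta'|$. Thus, for small $\delta_0$ and $\delta_1\le\delta_0$, the map $\theta\mapsto\theta+P(f,\theta)$ has Lipschitz constant $1/2$ on the ball $|\theta-\theta'|\le\delta_0$. Decrease $\delta_1$ and $\epsilon_0$ so that $|P(f,\theta')|\le\delta_0/4$, and so that any two choices of $\theta'$ are within $\delta_0/4$ of each other. The ball then contains a unique root, at distance at most $2|P(f,\theta')|$ from $\theta'$. This root does not depend on the choice of $\theta'$.

By the implicit function theorem, the root is $C^1$ and

$$\dot\theta=\mathcal A^{-1}\int\Gamma h\,dG. \tag{A.4}$$

Every one-dimensional projection of $\Gamma$ has $L^4(G)$-norm at most $C$, and $\Gamma=0$ where $|\ell|>2y_0$. Hence $|\dot\theta|\le C\|h\|_f$.

For admissible $f$ we may take $\theta'=\theta_0$, and $\mu\le\epsilon$. Since $|b|\le c/4$, the value of $y_0$ at $\theta_0$ is at most $C(\mu+\tau)$. This bounds $|b|$ by (A.3). The value of $y_0$ at $\theta(f)$ is then at most $C(\mu+\tau+|b|)\le C(\mu+\tau)$. Finally, (A.4) gives

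$$\mathcal A\zeta=\int\Gamma\,t(a-1)\,dG+Bu,$$

and $1-a\le2\sqrt{y_0}$ where $\Gamma\ne0$. So $|\zeta|\le C\sqrt{y_0}$. $\square$

In Lemmas A.2–A.4, $f$ is admissible and everything is evaluated at $\theta=\theta(f)$. Then $r\ge r_0:=\exp(-b\cdot z-|b|^2/2)$, and

$$\|r_0-1\|_2\le2|b|,\qquad \ell_-\le|b\cdot z|+|b|^2/2,\qquad \|r-1\|_1\le C\epsilon. \tag{A.5}$$

Put $D(r)=R(r)-ra(r)$. By (A.1),

$$\dot U=\int za\,h\,r\,dG-Mw,\qquad M=\int\big[R(r)I-D(r)zz^\top\big]dG. \tag{A.6}$$

Let $N=M-JI$, which is symmetric, and introduce

$$L(r,t)=2R(r)-2t^2D(r)-t^2ra(r)^2+c^2r.$$

For $r\le1$ we have $L=(2+c^2-t^2)r$. For $r>1$ we have $D'(r)=c/(s(c+s)^2)$ and $(2D+ra^2)'=2D'(1-a)+a^2$. This gives the basic identity

$$\frac{\partial L}{\partial r}=\Big(c^2+\frac{2c}{c+s}\Big)\Big(1-\frac{t^2}{(c+s)^2}\Big). \tag{A.7}$$

Thus $r_*$ minimizes $L(\cdot,t)$ on $[1,\infty)$. We measure the distance from the least favorable situation by

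$$\Lambda=L(\max(r,1),t)-L(r_*,t)\ge0,\qquad \eta^2=\int\Lambda\,dG+c^2(\mu+\tau).$$

By (A.2), $|b|\le C\eta^2$ and $|\zeta|\le C\eta$. Put also $j=\min(|s-s_*|,1)$.

**Lemma A.2.** *We have*

$$\|\xi\|_f^2-2u\cdot Nu\le J-\eta^2/C+Cc^2\tau, \tag{A.8}$$

$$\Lambda\ge r_*e^{-2s_*}j^2\big(j+\big||t|-c\big|\big), \tag{A.9}$$

$$\Lambda\ge\int_{s_*+1}^{s}\frac{c^2y}{c+y}e^{y^2/2}dy\quad\text{if }s>s_*+1. \tag{A.10}$$

*Proof.* Let $M_*$ be the matrix $M$ with $r_*$ in place of $r$, and let $a_*=a(r_*)$. Since $dr_*/dt=t(1-a_*)r_*$, integration by parts and (6) give

$$u\cdot M_*u=\int\big[(1-t^2)R(r_*)+t^2r_*a_*\big]dG=\int t^2a_*^2r_*\,dG=J.$$

By symmetry, $M_*u=Ju$. Also $\int L(r_*,t)\,dG=J+c^2$. Since $\int r\,dG\le1$,

$$2u\cdot Mu-\|\xi\|_f^2\ge\int L(r,t)\,dG-c^2\ge J+X,$$

where

$$X=\int\Lambda\,dG-(2+c^2)\int(1-r)_+dG.$$

By (A.7), $\Lambda\ge(c^2-t^2)_+(r-1)_+$. Consequently

$$X\ge\int(c^2-t^2)_+(r-1)\,dG-\int(2+t^2)(1-r)_+dG.$$

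In the first integral write $r-1=(r-r_0)+(r_0-1)$. The first part contributes at least $3c^2\mu/4$. Because $\int(r_0-1)\,dG=0$, the second contributes $-\int\min(t^2,c^2)(r_0-1)\,dG$. By (A.5) and (A.2),

$$X\ge\tfrac34c^2\mu-C|b|\ge\tfrac12c^2\mu-C\tau.$$

The definition of $X$ and the same two estimates give $\eta^2\le X+Cc^2(\mu+\tau)$. Hence $X\ge\eta^2/C-Cc^2\tau$, which proves (A.8).

Next, (A.7) gives

$$\Lambda=\int_{s_*}^s\Big(c^2+\frac{2c}{c+y}\Big)\Big(1-\frac{t^2}{(c+y)^2}\Big)ye^{y^2/2}dy.$$

The integrand has the sign of $y-s_*$, and its modulus is at least

$$\frac{c^2y}{c+y}\big(|y-s_*|+(c-|t|)_+\big)e^{y^2/2}.$$

This implies (A.10). For (A.9), restrict the integral to $|y-s_*|\le j$. On that part, $e^{y^2/2}\ge r_*e^{-s_*}$ and $c+y\le2ce^{s_*}$. The integral of $y|y-s_*|$ over it is at least $j^2(j+s_*)/12$. When $|t|<c$, the integral of $y$ is $j^2/2$. We obtain (A.9) with an additional factor $c/24\ge1$. $\square$

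The term $-\eta^2/C$ in (A.8) has to absorb the effect of estimating the pilot. The next lemma shows that it does so except in a thin strip.

**Lemma A.3.** *Fix $A>0$, and let $\mathcal S=\{z:||t|-c|\le\lambda^2\}$. Then*

$$|Nu|\le o(1)\,\eta+C\lambda\|j1_{\mathcal S}\|_2 .$$

*Proof.* Let $|w|=1$. Since $Nu=(M-M_*)u$,

$$|w\cdot Nu|\le\int(1-r)_+dG+\int\Big|\int_{s_*}^s\Theta\,e^{y^2/2}dy\Big|\,dG,$$

where

$$\Theta=\frac{cy}{c+y}+\frac{c|t|\,|w\cdot z|}{(c+y)^2}.$$

The first term is at most $C|b|\le C\sqrt\epsilon\,\eta$. We split the second at $y=s_*+1$.

*The part $y\le s_*+1$.* This part of the interval has length at most $j(1+s_*)$. On it, $\Theta\le(1+s_*)(1+|w\cdot z|)$ and $e^{y^2/2}\le2r_*e^{s_*}$. Its contribution is therefore at most

$$C\int j\,r_*e^{2s_*}(1+|w\cdot z|)\,dG.$$

The conditional mean of $(1+|w\cdot z|)^2$ given $t$ is at most $C(1+t^2)$. By the Cauchy–Schwarz inequality, the integral over $\mathcal S$ is at most $C\lambda\|j1_{\mathcal S}\|_2$. By (A.9), the integral over the complement is at most

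$$C\eta\Big(\int_{||t|-c|>\lambda^2}\frac{(1+t^2)\,r_*e^{6s_*}\varphi(t)}{||t|-c|}\,dt\Big)^{1/2}.$$

Here the range $|t|\le c/2$ contributes $O(1/c)$ to the inner integral. For $|t|>c$ we have $r_*\varphi(t)=\varphi(c)e^{-cs_*}$. So the range $|t|>c/2$ contributes at most $Cc^2\varphi(c/2)\log(c/\lambda^2)=o(1)$.

*The part $y>s_*+1$.* Here $y\ge1$ and $|t|\le c+y$, so

$$\Theta^2\,\frac{c+y}{c^2y}\le Ccy\Big(1+\frac{|w\cdot z|^2}{(c+y)^2}\Big).$$

Integrate the right-hand side over this part against $e^{y^2/2}dy\,dG$. The region $|w\cdot z|\le2(c+y)$ gives at most $Cc\int(r-1)_+dG\le Cc\epsilon$. The remaining region gives at most

$$Cc\int_0^\infty ye^{y^2/2-(c+y)^2}dy=o(1).$$

By (A.10) and the Cauchy–Schwarz inequality, this part contributes $o(1)\eta$. $\square$

The correction $Q$ deals with the strip. Put

$$\Omega=\omega(\ell)\omega(v),\qquad \mathcal E^2=\int t^2(s-v)^2\,\Omega\,dG.$$

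**Lemma A.4.** *The derivative of $f\mapsto u\cdot Q(f,\theta(f))$ has the form $(\xi_2,h)_f$, where*

$$\|\xi_2\|_f\le K(\mathcal E+\eta),\qquad(\xi_2,\xi)_f\le-\frac{\mathcal E^2}{4c}+K\eta^2. \tag{A.11}$$

*Moreover, if $\lambda\le1/2$, then $\|j1_{\mathcal S}\|_2\le\mathcal E+K\eta$.*

*Proof. Step 1: the matrix $\Pi$.* Let $Y_0^2=j^2(j+s_*)+\ell_-$. Since $(1+t^2)^2\le Cc^4r_*e^{-2s_*}$, (A.9) and (A.5) give

$$\|(1+t^2)Y_0\|_2\le K\eta.$$

Suppose that a function $q$ is constant on $[2,\infty)$, and has supremum norm and Lipschitz constant at most $C$. Then

$$|q(\ell)-q(\ell_*)|\le C\min(\ell_-,1)+C\big|\min(s,2)^2-\min(s_*,2)^2\big|\le CY_0. \tag{A.12}$$

We use the Gaussian moment bounds

$$\|z^\top Bz-\operatorname{tr}B\|_4+\big\||Bz|\big\|_4\le C\|B\|_{HS}, \tag{A.13}$$

which hold for any matrix $B$ by diagonalization. Also $\beta\ge G(|t|\ge c+2)\ge\epsilon^2$. Put $\Xi=\Pi-uu^\top$. Testing (8) against matrices $B$ and using (A.12) gives

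$$\|\Pi\|_{HS}\le K,\qquad\|\Xi\|_{HS}\le K\eta.$$

By (A.1),

$$\beta\dot\Pi=\int\Big\{(zz^\top-I)\big[\bar\omega'(\ell)(h-w\cdot z)+\bar\omega(\ell)\,w\cdot z\big]-(wz^\top+zw^\top)\bar\omega(\ell)\Big\}dG.$$

Since $r\ge e^{-2}$ where $\bar\omega'(\ell)\ne0$, we get $\|\dot\Pi\|_{HS}\le K(\|h\|_f+|w|)$. For $h=\xi$ and $w=u$, the integrand equals

$$(zz^\top-I)\,t\,\big[\bar\omega'(\ell)(a-1)+\bar\omega(\ell)\big]-(uz^\top+zu^\top)\bar\omega(\ell).$$

When $\ell$ is replaced by $\ell_*$, its product with $g_0$ is $-\partial_u[(zz^\top-I)\bar\omega(\ell_*)g_0]$, whose integral is zero. Both functions of $\ell$ in the integrand satisfy (A.12), because $\bar\omega'$ vanishes near $0$. Using (A.13) and $|\zeta|\le C\eta$, we conclude that

$$\|\dot\Pi\|_{HS}\le K\eta\qquad\text{for }h=\xi,\ w=u+\zeta. \tag{A.14}$$

*Step 2: pointwise estimates.* Let $Y=Y_0+|\Xi z|+\|\Xi\|_{HS}$. Then

$$\|(1+t^2)Y\|_2\le K\eta,\qquad|v-s_*|\le\big||\Pi z|-|t|\big|\le Y. \tag{A.15}$$

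The function $p$ and its derivatives vanish unless $|\ell|\le2$ and $v\le2$. On that set $s\le2$, and

$$(s-v)^2(s+v)\le CY^2. \tag{A.16}$$

To see this, note that the left-hand side is comparable to $(s^{3/2}-v^{3/2})^2$. The number $\min(s_*,2)^{3/2}$ differs from $s^{3/2}$ by at most $CY_0$, and from $v^{3/2}$ by at most $C|v-s_*|$.

The first factor in the definition of $p$ equals $(s-v)^2(2s+v)/6+v\ell_-$. Its derivatives in $\ell$ and $v$ are $s-v$ and $(v^2-s^2)/2+\ell_-$. Hence, with errors $O(\min(Y^2,1))$,

$$p\approx0,\qquad p_\ell\approx(s-v)\Omega,\qquad p_v\approx\tfrac12(v^2-s^2)\Omega. \tag{A.17}$$

In particular, $|p|+|p_v|\le CY$ and $\|tp_\ell\|_2\le\mathcal E+K\eta$.

*Step 3: the derivative of $Q$.* Let $\mathbf n=\Pi z/|\Pi z|$ on $\{v>0\}$. By (A.1),

$$\begin{aligned}u\cdot\dot Q={}&\int\big[tp_\ell(h-w\cdot z)+p\,(t\,w\cdot z-w\cdot u)\big]dG\\&+\int_{v>0}tp_v\,\mathbf n\cdot(\dot\Pi z-\Pi w)\,dG.\end{aligned} \tag{A.18}$$

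This is linear in $(h,w,\dot\Pi)$, and its modulus is at most

$$K(\mathcal E+\eta)\big(\|h\|_f+|w|+\|\dot\Pi\|_{HS}\big).$$

Taking $w=\dot\theta$ proves the existence of $\xi_2$ and the first bound in (A.11).

Now take $h=\xi$. By (A.14), we may replace $w$ by $u$ and $\dot\Pi$ by $0$ at a cost of $K\eta(\mathcal E+\eta)$. Then (A.18) becomes $-\int\mathcal B\,dG$, where

$$\mathcal B=\frac{t^2s}{c+s}\,p_\ell+(1-t^2)p+1_{\{v>0\}}\,t\,(\mathbf n\cdot\Pi u)\,p_v .$$

On $\{v=0\}$, (A.17) gives

$$\mathcal B=\frac{t^2s^2\,\Omega}{c+s}+O\big((1+t^2)Y^2\big).$$

On $\{v>0\}$ we have $t\,\Pi u=\Pi z-\Xi z+t\,\Xi u$ and $|\Pi z|=c+v=|t|+O(Y)$. Therefore

$$t\,\mathbf n\cdot\Pi u=\frac{t^2}{c+v}+O\big((1+|t|)Y\big).$$

Using (A.17), and then (A.16) to replace $c+s$ by $c+v$, we obtain

$$\begin{aligned}\mathcal B&=\frac{t^2\Omega}{c+v}\Big(s(s-v)+\frac{v^2-s^2}2\Big)+O\big((1+t^2)Y^2\big)\\&=\frac{t^2(s-v)^2\,\Omega}{2(c+v)}+O\big((1+t^2)Y^2\big).\end{aligned}$$

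Thus $\int\mathcal B\,dG\ge\mathcal E^2/(3c)-K\eta^2$. The second bound in (A.11) follows, because $K\eta\mathcal E\le\mathcal E^2/(12c)+3cK^2\eta^2$.

*Step 4: the strip.* On $\mathcal S$ we have $|t|\ge1$ and $s_*\le1/4$. If $\Omega=1$, then $j\le|s-v|+Y$. Otherwise $v>1$ or $|\ell|>1$, and in each case $Y\ge3/4$. So $j\le|t||s-v|\Omega^{1/2}+2Y$ on $\mathcal S$, and (A.15) completes the proof. $\square$

**Proof of Theorem 6.** Existence and smoothness follow from Lemma A.1. Equivariance follows from the definitions and the uniqueness of the pilot.

By (10) and (A.6), the derivative of $J\,u\cdot S$ is $(\xi+\xi_1+\lambda\xi_2,h)_f$, where $(\xi_1,h)_f=-Nu\cdot\dot\theta$. Lemma A.1 gives

$$\|\xi_1\|_f\le C|Nu|,\qquad(\xi_1,\xi)_f=-u\cdot Nu-\zeta\cdot Nu.$$

Expanding the square and using (A.8) and (A.11), we find

$$\begin{aligned}\|\xi+\xi_1+\lambda\xi_2\|_f^2\le{}&J+Cc^2\tau-\frac{\eta^2}C-\frac{\lambda\mathcal E^2}{2c}\\&+C|Nu|(\eta+|Nu|)+\lambda K\eta^2+\lambda^2K(\mathcal E^2+\eta^2).\end{aligned}$$

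Choose the absolute constant $A\ge1$ so that $\lambda K\le\epsilon$ for each of the finitely many quantities $K$ used here and in Lemma A.4. Lemmas A.3 and A.4 then give

$$|Nu|\le o(1)\eta+C\lambda\mathcal E.$$

Since $\lambda\mathcal E\eta\le\lambda^{1/2}\eta^2+\lambda^{3/2}\mathcal E^2$, the second line of the expansion is $o(1)(\eta^2+\lambda\mathcal E^2/c)$. For $\epsilon$ below an absolute constant it is absorbed by the two negative terms. Dividing by $J^2$ and taking the supremum over $u$ proves (12).

For (11), note that $|t|\,a(r)\le c$ when $r\ge r_*$. Hence, for all $r\ge1$,

$$|t|(R(r)-1)\le|t|(r_*-1)+c(r-1).$$

Direct integration gives $\int|t|(r_*-1)\,dG=2(1-\epsilon)\varphi(c)/c^2\le C\epsilon c$. Together with (A.5), this shows that

$$|u\cdot U|=\Big|\int t\,(R(r)-1)\,dG\Big|\le C\epsilon c.$$

Finally, $|b|\le C\epsilon$, $|Q|\le C$ and $\lambda\le\epsilon$. $\square$

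**Proof of Theorem 3.** We may assume that $\epsilon_0<\min(1/10,\delta_1/4)$.

*Step 1: the construction.* Let $m(F)$ be the minimizer of

$$m\mapsto\int\big(\sqrt{1+|x-m|^2}-|x|\big)dF(x).$$

This criterion is strictly convex and coercive, so $m$ is well defined, equivariant and weakly continuous. Fix an open ball $B_0$ about $0$ with normal probability greater than $9/10$. On the set $\{F:F(B_0)>2/3\}$, the values $m(F)$ are bounded and the Hessians are uniformly positive definite on bounded sets. The integrand has bounded derivatives of all positive orders. Taylor's formula therefore gives, uniformly on this set,

$$m(F_n)-m(F)=\int\iota_F\,d(F_n-F)+o_P(n^{-1/2}),\qquad\sup_x|\iota_F(x)|\le C_k, \tag{A.19}$$

where $C_k$ depends only on $k$.

Take $0<\delta\le\epsilon$ so small that $\epsilon'=1-(1-\epsilon)(1-\delta)<\epsilon_0$, and put $\kappa=\sqrt{1-\delta}$. Let $p_F$ be the density of $\kappa X+\sqrt\delta Z$, where $X\sim F$ is independent of $Z$. For $\rho>0$, define

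$$\chi_F(x)=\omega(|x-\kappa m(F)|/\rho),\qquad f_F=\kappa^2\chi_F^2\,p_F+\delta\,\nu(\cdot-\kappa m(F)).$$

Then $f_F\in\mathbb B_+$, $\int f_F\le1$, and $F\mapsto f_F$ is continuous from the weak topology to $\mathbb B$.

For $F\in\mathcal P_\epsilon$ we have $p_F\ge(1-\epsilon)\phi$. If $\rho$ is large, depending on $k$ and $\delta$, the second term of $f_F$ exceeds $\phi$ wherever $\chi_F<1$. Hence

$$f_F\ge(1-\epsilon')\phi\qquad\text{for all }F\in\mathcal P_\epsilon.$$

Construct $S$ and $d$ with $\epsilon'$ in place of $\epsilon$, and define

$$T(F)=m(F)+\omega\big(3d(f_F)/\delta_1\big)\big(\kappa^{-1}S(f_F)-m(F)\big),$$

where the second term is zero if $f_F\notin\mathcal D$. This functional is equivariant and weakly continuous. It equals $\kappa^{-1}S(f_F)$ whenever $d(f_F)\le\delta_1/3$. Assertion (ii) now follows from (11).

*Step 2: uniform asymptotic normality.* The set

$$\mathcal N=\{F:F(B_0)>2/3,\ d(f_F)<\delta_1/4\}$$

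is weakly open and contains $\mathcal P_\epsilon$. By the Arzelà–Ascoli theorem, the closure of $\{f_F:F\in\mathcal N\}$ is a compact subset of $\mathcal D$. Since $S$ is $C^1$, its first-order expansion is uniform over this set.

Fourier inversion gives $E\sup|p_{F_n}-p_F|\le C_{k,\delta}\,n^{-1/2}$ for all $F$. Together with (A.19), this yields the following expansion in $\mathbb B$, uniformly on $\mathcal N$:

$$f_{F_n}-f_F=\kappa^2\chi_F^2(p_{F_n}-p_F)+\partial_mf_F\cdot(m(F_n)-m(F))+o_P(n^{-1/2}).$$

Here $\partial_m$ is taken with $p_F$ fixed. Write $S'(f_F)q=\int\mathcal I_F\,q\,dx$. Then, uniformly on $\mathcal N$,

$$T(F_n)-T(F)=\int\psi_F\,d(F_n-F)+o_P(n^{-1/2}),$$

where

$$\psi_F(x)=\kappa\,E\big[(\chi_F^2\mathcal I_F)(\kappa x+\sqrt\delta Z)\big]+\kappa^{-1}\Big(\int\mathcal I_F\,(\partial_mf_F)^\top\Big)\iota_F(x). \tag{A.20}$$

The functions $\psi_F$ are continuous and uniformly bounded, and depend continuously on $F$ in the supremum norm. Put $\Sigma(F)=\operatorname{Cov}_F\psi_F$. Lindeberg's theorem, applied along subsequences on which the covariance matrices converge, shows that

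$$\sup_{F\in\mathcal N}\pi\big(\mathcal L_n(F),N(0,\Sigma(F))\big)\to0.$$

The map $\Sigma$ is weakly continuous on $\mathcal N$. So is $\mathcal L_n$ for each fixed $n$, because $T$ is weakly continuous. Assertion (iii) follows.

*Step 3: the covariance bound.* Let $F\in\mathcal P_\epsilon$ and $|u|=1$. By (12),

$$\int(u\cdot\mathcal I_F)^2f_F\le V':=V_{\epsilon'}+Cc(\epsilon')^2\tau.$$

By Jensen's inequality, the $u$-component of the first term in (A.20) has second moment at most

$$\kappa^2\int\chi_F^4(u\cdot\mathcal I_F)^2p_F\le V'.$$

For the second term we use the Cauchy–Schwarz inequality and

$$\kappa^{-2}\int\frac{|\partial_mf_F|^2}{f_F}\le4\int|\nabla\chi_F|^2p_F+\delta\int\frac{|\nabla\nu|^2}\nu\le\frac C{\rho^2}+\delta.$$

Consequently

$$u\cdot\Sigma(F)u\le V'\Big(1+C_k\sqrt{C\rho^{-2}+\delta}\Big)^2.$$

The function $\epsilon\mapsto V_\epsilon$ is continuous. Choosing $\delta$ and $\tau$ small, and then $\rho$ large, makes the right-hand side at most $V_\epsilon+\Delta$. This proves (i). $\square$

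**Proof of Corollary 4.** Let $T^{(i)}$ be the functional of Theorem 3 with $\Delta=1/i$. If $i_n\to\infty$ slowly enough, the uniform Prokhorov error in (i) for $T^{(i_n)}(F_n)$ tends to zero. Every loss is uniformly continuous. Taking $\gamma=T^{(i_n)}(F)$ therefore gives

$$\limsup_n\mathcal R_n\big(T^{(i_n)}(F_n)\big)\le EW(\sqrt{V_\epsilon}Z_1).$$

For the converse we use the local asymptotic minimax theorem [18, Theorem 8.11]. In a one-parameter family that is differentiable in quadratic mean with information $J$, it bounds the lower limit of the maximal $W$-risk of any sequence of estimators from below by $EW(J^{-1/2}Z_1)$.

Apply it to the family $f_*(\cdot-\vartheta u)$, $\vartheta\in\mathbb R$. Its information is $J$ by (6), and $f_*$ is the density of a member of $\mathcal P_\epsilon$. If $T_n$ is translation equivariant and $\gamma_n$ is any sequence of vectors, then $u\cdot(T_n-\gamma_n)$ is an estimator of $\vartheta$ with constant risk. Hence

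$$\liminf_nE_{f_*}W\big(\sqrt n\,u\cdot(T_n-\gamma_n)\big)\ge EW(\sqrt{V_\epsilon}Z_1).$$

Since $T_n$ and $\gamma_n$ were arbitrary, the corollary follows. $\square$
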